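# Interpreting prediction markets: stationary prices of expected utility traders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an automated market maker facing independently drawn traders. Frongillo, Della Penna and Reid showed, under uniform convergence conditions on demands, that the stationary point of the price process approaches the Walrasian equilibrium as liquidity grows. They asked whether expected utility traders meet these conditions. We show that the conditions fail even for Kelly bettors, but that the conclusion holds for all concave utilities with finite mean wealth. We then turn to the stationary *distribution*. It concentrates on the equilibria in every binary market, and in the three-outcome LMSR when absolute risk aversion is nonincreasing. For general concave utilities and three or more outcomes, it can approximate any prescribed distribution while the unique equilibrium lies at any prescribed interior price.

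## 1 Introduction and literature review

Prediction market prices are usually interpreted through a static equilibrium, although a market maker produces them one trade at a time. In [9], Frongillo, Della Penna and Reid connect these views. Their Theorem 1 says that the *stationary point*, the price whose expected change is zero, tends to the Walrasian equilibrium as the liquidity $b$ grows. It assumes that demands converge uniformly over prices and traders, and that their derivatives in $b$ are uniformly $o(1/b)$. Whether it covers maximum expected utility (MEU) traders is left open. Nor does it describe the stationary distribution, which is the motivating object of that paper. Binary markets with linear utilities were studied earlier in [13].

Later work has mainly considered a fixed set of returning traders. Convergence for traders described by risk measures is proved in [10], and the bias relative to equilibrium is computed for exponential utilities in [6]. General risk-averse traders are treated in [17, 18], where the limit can depend on the order of trade. To our knowledge, the two questions above have remained open.

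We prove three results. First, Theorem 1 obtains the conclusion of [9] for arbitrary concave utilities, in complete or incomplete markets. Demands may be unbounded and discontinuous. For the logarithmic market scoring rule (LMSR) and other log-partition costs, no uniqueness assumption is needed either.

Second, Theorem 2 strengthens the conclusion to stationary distributions and sample paths. It covers all concave utilities with two outcomes, nonincreasing absolute risk aversion in the three-outcome LMSR, and constant relative risk aversion in every market.

Third, Theorem 3 shows that among complete markets, two outcomes is the exact limit of an unrestricted result. With three outcomes, one population keeps prices away from equilibrium under every cost function.

Several ideas are borrowed. Small-step limits of stationary distributions are known to be invariant for the mean dynamics, and to avoid unstable points that the noise excites [4, 8]. Lemmas 2 and 6 adapt these principles, with the budget constraint supplying tightness. Case (iii) of Theorem 2 uses classical arguments about the weak axiom [2] and homothetic preferences [7]; see [15] for other sufficient conditions. Decreasing risk aversion is studied for static binary markets in [14]. Theorem 3 follows the tradition of Scarf's cycles [16] and the Sonnenschein–Mantel–Debreu theorem [5], with its refinements for collinear endowments [11] and prescribed equilibria [12]. Those theorems allow general preferences. Our traders must hold cash and have state-independent expected utility, which requires a different construction.

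## 2 Model

We use the model of [1, 9]. The outcome space $\Omega$ is finite and contracts have payoffs $\phi:\Omega\to\mathbb R^n$. The polytope $\Pi=\operatorname{conv}\phi(\Omega)$ has nonempty interior $\Pi^\circ$. The cost function $C$ is twice continuously differentiable with positive definite Hessian,[^1] and $\nabla C(\mathbb R^n)=\Pi^\circ$. We identify a state $s$ with its price $\pi=\nabla C(s)$, and put $q_0=\nabla C(0)$.

A *log-partition* cost is $C(s)=\log\sum_\omega m_\omega e^{s\cdot\phi(\omega)}$ with all $m_\omega>0$. The *complete* market has $\Omega=\{0,\dots,n\}$, $\phi(0)=0$ and $\phi(i)=e_i$. There we write $\pi_0=1-\sum_{i\ge1}\pi_i$, and $m\equiv1$ gives the LMSR.

A trader has a belief $p$ on $\Omega$, wealth $W>0$, and a continuous, concave, strictly increasing utility $u:[0,\infty)\to[-\infty,\infty)$. A *population* is a distribution of $(p,W,u)$, with $u(x)$ measurable for each $x$, such that
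$$\overline W:=\mathbb EW<\infty,\qquad \beta:=\min_\omega\Pr[p_\omega>0]>0 .$$
The second condition says only that no outcome is dismissed by almost everyone.

At liquidity $b\ge1$, buying the bundle $r$ moves the state to $s'=s+r/b$ and the price to $\pi'=\nabla C(s')$. The trader's wealth in outcome $\omega$ is $x_\omega=x(\phi(\omega))$, where $x$ is the affine function
$$x(q)=W+r\cdot q-b\,[C(s+r/b)-C(s)]. \tag{1}$$
The value $b=\infty$ denotes fixed prices: $s'=s$ and $x(q)=W+r\cdot(q-\pi)$. The trader maximizes $U(x)=\sum_{p_\omega>0}p_\omega u(x_\omega)$ over *debt-free* bundles, those with $x\ge0$ on $\Pi$.

Convexity of $C$ gives
$$x(\pi)\le W\le x(\pi')\le W+r\cdot(\pi'-\pi). \tag{2}$$
For $q\in\Pi^\circ$ let $\delta(q)$ be the distance to $\partial\Pi$, and put $\delta_0=\delta(q_0)$. A debt-free bundle has $\delta(q)|r|\le x(q)$, so
$$|r|\le W/\delta(\pi),\qquad (q-\pi)\cdot r\ge\delta(q)|r|-W. \tag{3}$$

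An optimal bundle therefore exists. For finite $b$ it is unique, since wealth is strictly concave in $r$. We denote it by $r_b(s)$ and put $F_b(s)=\mathbb E\,r_b(s)$. The market is the Markov chain $s_{t+1}=s_t+r_b(s_t)/b$, with a fresh trader at each step.

At fixed prices there may be ties. The *excess demand* $Z(s)$ is the set of means $\mathbb Er$ of measurable choices of optimal bundles. It is compact and convex, and its support function is the mean of the individual support functions [3]. The set of *Walrasian equilibria* is $\mathcal E=\{\pi\in\Pi^\circ:0\in Z(\pi)\}$.

### 2.1 Properties of MEU demands

**Lemma 1.** *Let liquidities range over $[1,\infty]$.*

*(a) If $x$ is an optimal wealth, no affine $y\ge0$ on $\Pi$ with $y(\pi')\le x(\pi')$ has $U(y)>U(x)$.*

*(b) For finite $b$, the functions $r_b$ and $F_b$ are continuous. If $b_k\to\infty$ and $s_k\to s$, every limit point of $F_{b_k}(s_k)$ lies in $Z(s)$.*

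*(c) For each $M$ there is $R(M)$ such that $\Pr[|r|>M]\ge\beta/2$ whenever $|s|\ge R(M)$, for every $b$ and every choice of optimal bundles.*

*Proof.* (a) Suppose $y$ exists. Shrinking it slightly, we may assume $y(\pi')<x(\pi')$. Adding $t\nabla(y-x)$ to the bundle changes the wealth to
$$(1-t)x+ty+t\,[x(\pi')-y(\pi')]+o(t).$$
For small $t>0$ this dominates $(1-t)x+ty$. It is thus debt-free and strictly better than $x$, a contradiction.

(b) The wealth (1) is jointly continuous in $(b,s,r)$, including at $b=\infty$. Let $r_k$ be optimal at $(b_k,s_k)\to(b,s)$, with $r_k\to r$. If $\tilde r$ is debt-free at $(b,s)$, then $(1-\epsilon)\tilde r$ leaves wealth at least $\epsilon W$ there, so it is debt-free at $(b_k,s_k)$ for large $k$. Comparing utilities and letting $k\to\infty$, then $\epsilon\to0$, shows that $r$ is optimal.

Continuity now follows from uniqueness, (3) and dominated convergence. For the last assertion, the reverse Fatou lemma bounds $\limsup v\cdot F_{b_k}(s_k)$ by the support function of $Z(s)$ at $v$, for every $v$.

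(c) Take any sequences $b_k$ and $s_k$ with $|s_k|\to\infty$ and $s_k/|s_k|\to v$. Put $\ell(q)=\max_{q'\in\Pi}v\cdot q'-v\cdot q$, and choose $\omega$ with $\ell(\phi(\omega))>0$. By Fatou's lemma it suffices to show that $|r_k|\to\infty$ for each trader with $p_\omega>0$.

Otherwise, along a subsequence, $r_k$ is bounded and her wealths $x_k$ converge to some $x$ with $U(x)\ge u(W)$. Then $|s_k'|\to\infty$ and $s_k'/|s_k'|\to v$. Monotonicity of $\nabla C$ gives $\liminf v\cdot(\pi_k'-q)\ge0$ for every $q\in\Pi^\circ$, so $\ell(\pi_k')\to0$.

Fix $\epsilon>0$ with $U((1-\epsilon)x+\ell)>U(x)$. Since $x_k(\pi_k')\ge W$, the function $(1-\epsilon)x_k+\ell$ contradicts (a) for large $k$. $\square$

By (c) and (3), there is $R_0$, independent of $b$, such that
$$(q_0-\pi)\cdot z\ge1\quad\text{whenever } |s|\ge R_0 \text{ and } z\in Z(s)\cup\{F_b(s)\}. \tag{4}$$

## 3 Stationary points and equilibrium

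A price $\pi$ is a *stationary point* at liquidity $b$ if $\mathbb E\pi'=\pi$.

The hypotheses of [9] already fail for a Kelly bettor ($u=\log$) in the binary LMSR. At a price $\pi<p<1$, her fixed-price demand is $W(p-\pi)/(\pi(1-\pi))$. At finite $b$, her first-order condition $p(1-\pi')/x_1=(1-p)\pi'/x_0$ shows that she never buys beyond the price $p$. Hence $r_b\le b(\operatorname{logit}p-\operatorname{logit}\pi)$. For every $b$, the difference between the two demands is unbounded as $\pi\to0$. The conclusion of [9] nevertheless holds.

**Theorem 1.** *Fix any cost function and any population.*

*(a) Some compact $K\subset\Pi^\circ$ contains a stationary point for all large $b$.*

*(b) Every limit in $\Pi^\circ$ of stationary points, along $b\to\infty$, belongs to $\mathcal E$. In particular, if the stationary point $\pi_b^s$ and the equilibrium $\pi^*$ are unique, as assumed in [9], then $\pi_b^s\to\pi^*$.*

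*(c) For a log-partition cost, the stationary points for all $b\ge1$ lie in one compact subset of $\Pi^\circ$. Their largest distance from $\mathcal E$ tends to zero as $b\to\infty$.*

*Proof.* For any bounded $C^1$ function $f$ on $\mathbb R^n$,
$$b\,\mathbb E[f(s+r_b(s)/b)-f(s)]-\nabla f(s)\cdot F_b(s)\longrightarrow0 \tag{5}$$
uniformly on compact sets. Indeed, for $s$ in a compact set, $|f(s+w)-f(s)|\le c|w|$ for all $w$. By (3), each trader's error tends uniformly to zero and is bounded by a constant times $W$, so dominated convergence applies.

The stationary points are the zeros of the continuous function
$$Z_b(\pi)=b\,\nabla^2C(s)^{-1}\,\mathbb E[\pi'-\pi].$$
Applying (5) to the coordinates of $\nabla C$ shows that $Z_b-F_b\to0$ locally uniformly. With Lemma 1(b), this proves the first assertion of (b). The second follows once we have (a).

For (a), take $K=q_0+(1-\eta)(\Pi-q_0)$, with $\eta$ so small that (4) holds on $\partial K$. For large $b$ we have $(q_0-\pi)\cdot Z_b(\pi)>0$ on $\partial K$. By Brouwer's theorem, $\pi\mapsto\operatorname{proj}_K(\pi+Z_b(\pi))$ has a fixed point. It satisfies $(q-\pi)\cdot Z_b(\pi)\le0$ for all $q\in K$. So it is interior to $K$, and is a zero of $Z_b$.

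For (c), let $P_s(\omega)=m_\omega e^{s\cdot\phi(\omega)-C(s)}$, a distribution whose mean payoff is $\pi$. By (1),
$$P_{s'}(\omega)=P_s(\omega)\,e^{(x_\omega-W)/b}\ge P_s(\omega)\,\big(1+(x_\omega-W)/b\big).$$
Let $\pi$ be stationary and put $\bar x=\mathbb Ex$. For any nonzero affine $\ell\ge0$ on $\Pi$, the identity $\mathbb E\ell(\pi')=\ell(\pi)$ yields
$$\sum_\omega P_s(\omega)\,\ell(\phi(\omega))\,(\bar x_\omega-\overline W)\le0 .$$
Thus some $\omega$ has both $\ell(\phi(\omega))>0$ and $\bar x_\omega\le\overline W$.

If $\|\bar x\|\to\infty$ along a sequence of stationary points, taking $\ell$ to be a limit point of $\bar x/\|\bar x\|$ contradicts this. Hence $\mathbb E|r|\le\bar x(q_0)/\delta_0$ is bounded over all stationary points and all $b$. Lemma 1(c) then bounds $|s|$, and (b) completes the proof. $\square$

The first assertion of (b) is not special to MEU traders. Its proof applies to any demands that converge locally uniformly to continuous fixed-price demands and have a locally uniform integrable bound. No derivative in $b$ is needed.

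## 4 Stationary distributions

We now ask where the price spends its time. A *limit distribution* is a weak limit of stationary distributions of the chain along a sequence $b\to\infty$. We use the function
$$V(s)=C(s)-C(0)-q_0\cdot s,$$
which is nonnegative and has compact sublevel sets. By (1),
$$b\,[V(s')-V(s)]=W-x(q_0)\le W-\delta_0|r|. \tag{6}$$

**Lemma 2.** *(a) From any initial state, almost surely, the empirical distributions of $s_1,\dots,s_T$ are tight and their limit points are stationary. The family of all stationary distributions, over all $b\ge1$, is tight.*

*(b) Every limit distribution $\mu$ has compact support. There is a random pair $(s,z)$ with $s\sim\mu$ and $z\in Z(s)$ such that*
$$\mathbb E[\nabla f(s)\cdot z]=0\quad\text{for all } f\in C^1(\mathbb R^n). \tag{7}$$

*Proof.* (a) Write $r_t$ for the bundle traded at time $t$ and put $A=\overline W/\delta_0$. Summing (6) gives $\limsup\frac1T\sum_{t\le T}|r_t|\le A$ almost surely.

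Apply the martingale strong law to the indicators of $|r_t|>M$. By Lemma 1(c), the upper frequency of times with $|s_t|\ge R(M)$ is at most $2A/(\beta M)$. This proves tightness along paths.

Let $Q$ be the transition operator, which preserves bounded continuous functions by Lemma 1(b). The same strong law, applied to $f(s_{t+1})-Qf(s_t)$ for a countable dense set of $f\in C_c(\mathbb R^n)$, shows that limit points are stationary.

Now start the chain from a stationary $\mu_b$. The reverse Fatou lemma, applied to averages of $\min(|r_t|,M)$ and followed by $M\to\infty$, gives
$$\int\mathbb E|r_b(s)|\,d\mu_b(s)\le A. \tag{8}$$
Hence $\mu_b(|s|\ge R(M))\le2A/(\beta M)$.

(b) Let $\mu_b\to\mu$, and first let $f\in C^1$ be supported in $|s|\le R_1$. Stationarity gives $\int b(Qf-f)\,d\mu_b=0$. For $|s|\ge R>R_1$,
$$b\,|f(s+r/b)-f(s)|\le\|f\|_\infty|r|/(R-R_1).$$
By (8), these states contribute at most $A\|f\|_\infty/(R-R_1)$. Using (5) on $|s|\le R$ and then letting $R\to\infty$ gives $\int\nabla f\cdot F_b\,d\mu_b\to0$.

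By (3), the laws of $(s,F_b(s))$ under $\mu_b$ are tight. A subsequential limit $(s,z)$ satisfies $z\in Z(s)$ by Lemma 1(b), and satisfies (7) for compactly supported $f$.

Let $v_0=\max_{|s|\le R_0}V$. Take $f=\psi\circ V$, where $\psi'$ is positive on $(v_0,v_1)$ and zero elsewhere, and $\psi(v_1)=0$. Then (4) and (7) give $\mu(v_0<V<v_1)=0$ for every $v_1$. So $\mu$ has compact support, and (7) extends to all $f\in C^1$. $\square$

**Theorem 2.** *Suppose that one of the following holds.*

*(i) There is one contract ($n=1$), as in a binary market.*

*(ii) The market is the three-outcome LMSR, and each utility is $C^2$ on $(0,\infty)$ with $u''<0$ and $-u''/u'$ nonincreasing.*

*(iii) Some $\pi^*\in\mathcal E$ satisfies $(\pi^*-\pi)\cdot z\ge0$ for all $\pi$ and all $z\in Z(\pi)$, strictly when $\pi\notin\mathcal E$. This holds whenever each trader has constant relative risk aversion, with her own coefficient in $[0,\infty)$.*

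*Then every limit distribution is concentrated on $\mathcal E$. Moreover, there are constants $\epsilon(b)\to0$ such that, from every initial price,*
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\operatorname{dist}(\pi_t,\mathcal E)\le\epsilon(b)\quad\text{almost surely.}$$

*Proof.* The second conclusion follows from the first by Lemma 2(a), with $\epsilon(b)$ the supremum of $\int\operatorname{dist}(\pi,\mathcal E)\,d\mu_b$ over stationary $\mu_b$.

In case (i), every continuous function is a derivative, so (7) gives $\mathbb E[z\mid s]=0$. Since $Z(s)$ is closed and convex, $0\in Z(s)$ almost surely. Case (ii) is proved in Section 4.1. In case (iii), apply (7) to $f(s)=\pi^*\cdot s-C(s)$.

It remains to verify the claim about constant relative risk aversion. Theorem 1 provides some $\pi^*\in\mathcal E$. Let $r,r^*$ be a trader's optimal fixed-price bundles at $\pi,\pi^*$, with wealths $x,x^*$. Put $a=x(\pi^*)/W$ and $a^*=x^*(\pi)/W$, both positive.

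The wealth $x/a$ is affordable at $\pi^*$, and $x^*/a^*$ is affordable at $\pi$. Her preferences are invariant under scaling, so $U(x)\ge U(x^*/a^*)\ge U(x/(aa^*))$. Hence $aa^*\ge1$, and
$$(\pi^*-\pi)\cdot(r-r^*)=W(a+a^*-2)\ge0 .$$
Equality forces $a=a^*=1$, in which case $r^*$ is also optimal at $\pi$. Taking expectations with $\mathbb Er^*=0$ proves the claim. $\square$

As the scaling in [9, Lemma 1] suggests, liquidity $b$ gives the same chain as liquidity $1$ with wealth $W/b$ and utility $u(b\,\cdot)$. Case (iii) therefore extends the small-wealth limit for linear utilities [13] to any number of outcomes and any payoff structure.

### 4.1 Three outcomes

Consider a complete market and put $\theta_\omega=\log(\pi_\omega/\pi_0)$. For strictly concave $u$, define
$$G(t)=\operatorname*{argmax}_{x\ge0}\,[u(x)-e^tx]\qquad\text{when } e^t>u'(\infty).$$
This function is continuous and nonincreasing, and takes every positive value. We set $G(+\infty)=0$. Call the trader *regular* if $G$ is Lipschitz on every half-line $[t_0,\infty)$ in its domain.

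Maximizing the Lagrangian shows that her optimal wealth at fixed price $\pi$ and budget $w>0$ is
$$x_\omega=G(\lambda+\theta_\omega-\log p_\omega), \tag{9}$$
where $\lambda$ is any number for which $\sum_\omega\pi_\omega x_\omega=w$.

**Lemma 3.** *For a regular trader, the wealth (9) is locally Lipschitz in $(\pi,w)$. Her demands satisfy $r_b(s)-r_\infty(s)=O(1/b)$, locally uniformly in $s$.*

*Proof.* Wealth is locally bounded, so the arguments of $G$ stay in a half-line on which it is Lipschitz. Perturb $(\pi,w)$ by a small amount $\eta$. With $\lambda$ held fixed, $x$ changes by $O(\eta)$ and misses the budget by $O(\eta)$. Correcting $\lambda$ moves all coordinates of $x$ in the same direction, so it moves each by $O(\eta)$.

By Lemma 1(a), the optimal wealth at liquidity $b$ is the fixed-price optimum for the price $\pi'$ and budget $x(\pi')$. By (2) and (3), this pair is within $O(1/b)$ of $(\pi,W)$. $\square$

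*Proof of Theorem 2(ii).* The risk tolerance $\tau=-u'/u''$ is positive and nondecreasing, and $G'=-\tau(G)$ where $G>0$. So each trader is regular, her fixed-price demand $r$ is locally Lipschitz, and $Z=\mathbb Er$ is a continuous function. The multiplier $\lambda$ is also locally Lipschitz, as one sees by solving (9) at an outcome with $x_\omega>0$.

We first show that $\operatorname{div}r<0$ almost everywhere. In the LMSR, $\theta_i=s_i$ and $r_i=x_i-x_0$. Introduce a redundant coordinate $s_0$, so that $\pi_\omega\propto e^{s_\omega}$ and $x_\omega=G(\lambda+s_\omega-\log p_\omega)$. Since $\sum_j\partial_jx_0=0$, we have $\operatorname{div}r=\sum_{j=0}^2\partial_jx_j$.

Put $\tau_\omega=\tau(x_\omega)$ if $x_\omega>0$, and $\tau_\omega=0$ otherwise. Let $\bar\tau=\sum_\omega\pi_\omega\tau_\omega$. Differentiating the formula for $x$ and the budget $\sum_\omega e^{s_\omega}(x_\omega-W)=0$ gives, almost everywhere,
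$$\partial_jx_\omega=-\tau_\omega(\partial_j\lambda+\mathbf 1_{\omega=j}),\qquad \bar\tau\,\partial_j\lambda=\pi_j(x_j-W-\tau_j).$$
Therefore
$$-\bar\tau\operatorname{div}r=\sum_{i\ne j}\pi_i\tau_i\tau_j+\operatorname{Cov}_{\omega\sim\pi}(\tau_\omega,x_\omega).$$
The covariance is nonnegative because $\tau$ is nondecreasing. If two of the $x_\omega$ are positive, the sum is positive. If only one is, the covariance is positive. Thus $a(s):=-\mathbb E\operatorname{div}r(s)$ lies in $(0,\infty]$ almost everywhere.

We finish with a version of Bendixson's criterion for measures. Let $\mu$ be a limit distribution and $k_\eta$ a standard mollifier. By (7), the smooth compactly supported planar field $(Z\mu)*k_\eta$ is divergence free. Its rotation through a right angle, denoted $\perp$, is therefore a gradient $\nabla\psi_\eta$. We may take the functions $\psi_\eta$ to be supported in one fixed disc. Now
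$$Z(s)\cdot\nabla\psi_\eta(s)=\int k_\eta(s-\tilde s)\,\big(Z(s)-Z(\tilde s)\big)\cdot Z(\tilde s)^\perp\,d\mu(\tilde s).$$
This tends to zero in $L^1(ds)$ as $\eta\to0$, by uniform continuity of $Z$ on the disc. Integrating by parts for each trader and taking expectations gives
$$\int|\psi_\eta|\,a\,ds=\int\operatorname{sgn}(\psi_\eta)\,Z\cdot\nabla\psi_\eta\,ds\longrightarrow0 .$$

So $\psi_\eta\to0$ in measure. The Sobolev inequality gives $\|\psi_\eta\|_2\le\|\nabla\psi_\eta\|_1\le\int|Z|\,d\mu$, so the convergence also holds in $L^1$. Hence $Z\mu=0$ as a distribution, which means that $\mu$ is concentrated on $\mathcal E$. $\square$

## 5 When prices avoid the equilibrium

For general concave utilities, the equilibrium places essentially no restriction on long-run prices.

**Theorem 3.** *Consider a complete market with at least three outcomes, and let $\pi^*\in\Pi^\circ$.*

*(a) For every cost function, every distribution $\nu$ on $\Pi$ and every $\epsilon>0$, there is a population with $\mathcal E=\{\pi^*\}$ such that, for all large $b$, every stationary distribution of the price is within Wasserstein-1 distance $\epsilon$ of $\nu$.*

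*(b) With three outcomes, there is a single population with $\mathcal E=\{\pi^*\}$ such that, for every cost function, some neighbourhood of $\pi^*$ is null under every limit distribution.*

*Both populations have finitely many types, with strictly concave utilities and full-support beliefs.*

For the LMSR in (a), Theorem 1 says that all stationary points tend to $\pi^*$. Yet by Lemma 2(a), every limit point of the running average price is almost surely within $\epsilon$ of the mean of $\nu$. Thus price averaging, proposed in [9] on the basis of Kelly bettors, need not recover the stationary point.

### 5.1 Constructing demands

Here a population is a finite list of regular traders with positive weights. Normalizing the weights multiplies $Z$ by a constant and affects neither $\mathcal E$ nor (7), so we leave them unnormalized.

**Lemma 4.** *Let $n\ge2$ and let $B$ be a compact box in the coordinates $(\theta_1,\dots,\theta_n)$. Every function in $C^1(B;\mathbb R^n)$ is a $C^1$ limit of excess demands of such populations.*

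*Proof.* Put $\rho_k=e^{\theta_k}$, and describe a trade by its net payoffs $y_\omega=x_\omega-W$. The budget gives $y_0=-\sum_{k\ge1}\rho_ky_k$, and $r_i=y_i-y_0$. This linear correspondence between $r$ and $(y_1,\dots,y_n)$ is invertible and smooth in $\theta$. Let $\mathcal K\subseteq C^1(B;\mathbb R^n)$ be the closed convex cone generated by those individual vectors $(y_1,\dots,y_n)$ that are smooth on $B$. It suffices to show that $\mathcal K$ is the whole space.

*Building a trader.* Suppose that continuous functions $\lambda,y_0,\dots,y_n$ on $B$ satisfy the budget, and that $y_\omega=g_\omega(\lambda+\theta_\omega)$ for smooth nonincreasing functions $g_\omega$. Suppose also that the intervals $y_\omega(B)$ are pairwise disjoint. We claim that these are the net payoffs of a regular trader.

Let $I_\omega=(\lambda+\theta_\omega)(B)$. Choose shifts $a_\omega$ so that the intervals $I_\omega+a_\omega$ are disjoint and arranged from left to right in decreasing order of $y_\omega$. After a common shift, $p_\omega=e^{-a_\omega}$ is a probability vector. Take $W>\max_{\omega,B}|y_\omega|$ and set
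$$G(t)=W+g_\omega(t-a_\omega)\quad\text{on } I_\omega+a_\omega.$$
Extend $G$ to a nonincreasing Lipschitz function that vanishes for large $t$ and tends to $\infty$ as $t\to-\infty$. This $G$ arises from the strictly concave, strictly increasing utility
$$u(x)=\int_0^x\exp\big(\sup\{t:G(t)>w\}\big)\,dw .$$
Formula (9) proves the claim.

*First family.* Fix an outcome $j$. For $k\ne j$, let $y_k=c_k$ be distinct nonzero constants of one sign, and let the budget determine $y_j$. Then $y_j$ has the opposite sign. The claim applies with $g_k\equiv c_k$, $g_j(t)=-t$ and $\lambda=-y_j-\theta_j$.

Taking $j=0$, every constant vector is exactly the total of two such traders, one of each sign. Taking $j=i\ge1$ and $c_0=1$, and letting the other constants tend to zero, gives $-e^{-\theta_i}e_i\in\mathcal K$.

*Second family.* Fix $i\ge1$ and a smooth nonincreasing $h$. For $k\notin\{0,i\}$, let $y_k=c_k$ be distinct nonzero constants of one sign. Such a $k$ exists because $n\ge2$. Put $\xi=\sum_{k\ne0,i}c_k\rho_k$, and for small $\kappa>0$ define $y_i,y_0,\lambda$ by
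$$y_i=\kappa\,h(\theta_i+\xi+\rho_iy_i),\qquad \lambda=-y_0=\xi+\rho_iy_i .$$
By the implicit function theorem, $y_i$ is smooth and $y_i/\kappa\to h(\theta_i+\xi)$ in $C^1(B)$. For small $\kappa$ the ranges are disjoint, so the claim applies with $g_0(t)=-t$ and $g_i=\kappa h$. Subtracting the constants and dividing by $\kappa$ yields
$$h(\theta_i+\xi)\,e_i\in\mathcal K. \tag{10}$$
By closure, this holds for all $c\ge0$ and all $c\le0$, including $c=0$.

*Removing monotonicity.* For large $M$, the function $t+Me^{-t}$ is decreasing on the range of $\theta_i$. Applying (10) with $c=0$ and adding $-Me^{-\theta_i}e_i$ gives $\theta_ie_i\in\mathcal K$. Hence
$$(\theta_i+\xi)e_i=2\theta_ie_i-(\theta_i-\xi)e_i\in\mathcal K.$$
On a compact interval, every smooth function is a decreasing function plus a positive multiple of the identity. So (10) holds for every smooth $h$.

In particular, $\mathcal K$ contains the closed linear span of the fields $(\theta_i+\xi)^de_i$, for $d\ge0$ and $c\ge0$. Differentiating in $c$ at $c=0$ gives every monomial in $\theta_i$ and $(\rho_k)_{k\ne0,i}$. These variables are coordinates on $B$ and range over a box, so polynomials in them are dense in $C^1(B)$. $\square$

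We also need control outside the box. Let $v\ne0$ be the bundle whose net payoffs at $\pi^*$ are $(y_1,\dots,y_n)=(1,\dots,n)$.

**Lemma 5.** *Let $K\subset\Pi^\circ$ be compact and $q\in\Pi^\circ$. Let $Y$ be a $C^1$ field on $\Pi^\circ$ with $Y(\pi^*)=0$ and $(q-\pi)\cdot Y(\pi)>0$ off the interior of $K$. Let $H$ be a matrix with $v^\top Hv>0$. There are populations whose excess demands are arbitrarily $C^1$-close to $Y$ near $K$, and which satisfy*
$$Z(\pi^*)=0,\qquad (q-\pi)\cdot Z(\pi)>0\ \text{ off } K,\qquad \mathbb E[r^\top Hr]>0\ \text{ at }\pi^*.$$

*Proof.* Define a *guard* with belief $q$, wealth $1$, and a function $G$ as above that equals $1$ on a long interval. By (9), we can arrange that she does not trade near $K$. At every price, Jensen's inequality gives $u(x(q))\ge U(x)\ge u(1)$, so
$$(q-\pi)\cdot r=x(q)-1\ge0.$$
By Lemma 1(c), applied to her alone, and (3), this quantity is at least $1$ outside some box $B$ whose interior contains $K$.

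Approximate $Y$ on $B$ using Lemma 4. Cancel the error at $\pi^*$ with two traders from the first family. Their total demand tends to zero in $C^1(B)$ with that error. For a close enough approximation, $(q-\pi)\cdot Z>0$ on the compact set $B\setminus\operatorname{int}K$.

Next add equal large weights of the two traders with net payoffs $\pm(1,\dots,n)$. Their demands cancel on $B$, and they make $\mathbb E[r^\top Hr]$ positive at $\pi^*$.

Finally add the guard, with weight exceeding the total weighted wealth of everyone else. By (3), the required inequality now holds outside $B$ too. $\square$

### 5.2 From demands to long-run prices

Identity (7) always permits a point mass at an equilibrium. The next lemma uses the noise to exclude it.

**Lemma 6.** *Take a finite population of regular traders. Let $L\in C^2(\mathbb R^n)$ have $\nabla L(s^*)=0$, and let $N=\{|L-L(s^*)|\le\kappa\}$ be compact, where $\kappa>0$. Suppose that $\nabla L\cdot Z\ge c|s-s^*|^2$ on $N$ for some $c>0$, and that $\mathbb E[r^\top\nabla^2L(s^*)\,r]>0$ for the fixed-price demands at $s^*$. Then every limit distribution vanishes on $\{|L-L(s^*)|<\kappa\}$.*

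*Proof.* Let $\mu_b\to\mu$. We first bound the tails of $\mu_b$. By (6) and Lemma 1(c), for $|s|\ge R(M)$,
$$\mathbb E\,e^{ab[V(s')-V(s)]}\le e^{aW_{\max}}\big(1-\tfrac\beta2+\tfrac\beta2e^{-a\delta_0M}\big)=:\gamma .$$
Choose $a>0$ small and then $M$ large, so that $\gamma<1$. Choose $v_1$ with $V\le v_1$ on $N$ and on $\{|s|\le R(M)\}$. Then $\Phi=e^{abV}$ satisfies
$$Q\Phi\le\gamma\Phi+e^{abv_1+aW_{\max}}.$$
Iterating, and using stationarity on truncations of $\Phi$, gives $\int\Phi\,d\mu_b=O(e^{abv_1})$. Thus $\mu_b(V>v_1+1)=O(e^{-ab})$.

Let $f=\psi\circ L$, where $\psi$ is smooth and $\psi'$ is positive on $(L(s^*)-\kappa,L(s^*)+\kappa)$ and zero elsewhere. By (7), $\mu$ gives no mass to $\{|L-L(s^*)|<\kappa\}\setminus\{s^*\}$.

The function $f$ is bounded. Stationarity, the tail bound, and Taylor's theorem on $\{V\le v_1+1\}$ give
$$0=b^2\!\int(Qf-f)\,d\mu_b=b\!\int\nabla f\cdot F_b\,d\mu_b+\tfrac12\int\mathbb E[r_b^\top\nabla^2f\,r_b]\,d\mu_b+o(1).$$
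On $N$, Lemma 3 gives
$$\nabla L\cdot F_b\ge c|s-s^*|^2-c'|s-s^*|/b\ge-O(b^{-2}).$$
So the first term is at least $-O(1/b)$. The second converges to
$$\tfrac12\,\mu(\{s^*\})\,\psi'(L(s^*))\,\mathbb E[r^\top\nabla^2L(s^*)\,r].$$
It follows that $\mu(\{s^*\})=0$. $\square$

*Proof of Theorem 3.* Write $s^*$ for the state with price $\pi^*$.

(a) *A model field.* Write $w=(w',w'')\in\mathbb R^2\times\mathbb R^{n-2}$. Choose a smooth nonincreasing $\chi$ that equals $2$ near $0$, equals $1$ only at $1$, and vanishes on $[2,\infty)$. Define
$$X_0(w)=-w+\chi(|w|^2)\,\big(w'+(w')^\perp,\,0\big),\qquad \Lambda_0(w)=(|w'|^2-1)^2+\|\chi'\|_\infty|w''|^2 .$$
The only zero of $X_0$ is the origin, and the circle $\{\Lambda_0=0\}$ is a periodic orbit. With $a=|w'|^2$,
$$\begin{aligned}\nabla\Lambda_0\cdot X_0&=4a(a-1)\big(\chi(|w|^2)-1\big)-2\|\chi'\|_\infty|w''|^2\\&\le-4a(1-a)(\chi(a)-1)-\|\chi'\|_\infty|w''|^2 .\end{aligned}$$
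This is negative off the circle and the origin, and is at most $-c|w|^2$ near the origin.

*Placing the orbit.* Approximate $\nu$ by a distribution on finitely many interior prices other than $\pi^*$. Since $n\ge2$, there is a smooth diffeomorphism $\Psi$ of $\mathbb R^n$, equal to the identity outside a compact set, that maps the circle to a curve $\Gamma$ through the corresponding states and satisfies $\Psi(0)=s^*$ and $D\Psi(0)e_1=v$.

Put $\Lambda=\Lambda_0\circ\Psi^{-1}$ and $X=\sigma\,\Psi_*X_0$, where $\sigma>0$ is smooth and equals $1$ outside a compact set. By making $\sigma$ small near the chosen states, we can approximate any prescribed fractions of the period spent near them. Choose it so that the time distribution $\mu_\Gamma$ of the orbit is within $\epsilon/2$ of $\nu$ in price coordinates.

*Choosing the population.* Far from the origin $X(s)=-s$, and there $(q_0-\pi)\cdot X>0$ by strict convexity of $C$. Let $K$ be a sublevel set of $V$ that contains $\{\Lambda\le2\}$ and such that $X=-s$ off its interior. Apply Lemma 5 with $Y=X$, $q=q_0$ and $H=-\nabla^2\Lambda(s^*)$, for which $v^\top Hv=4$. We obtain populations with $Z_k\to X$ in $C^1$ near $K$.

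Fix $\eta\in(0,\frac12)$. Since $Z_k(s^*)=0$ and $\nabla\Lambda(s^*)=0$, for all large $k$ we have
$$\nabla\Lambda\cdot Z_k\le-c_\eta|s-s^*|^2\ \text{ on } K\cap\{\Lambda\ge\eta\},\qquad Z_k\ne0\ \text{ on }\{\Lambda\le\eta\}.$$
Also $\nabla V\cdot Z_k<0$ off $K$. Hence $\pi^*$ is the only equilibrium.

Let $\mu^k$ be any limit distribution for population $k$. Identity (7), applied to a function of $V$ that is constant on $K$ and has positive derivative beyond it, shows that $\mu^k(K)=1$. The same argument with $\Lambda$ confines $\mu^k$ to $\{\Lambda\le\eta\}\cup\{s^*\}$. Lemma 6, with $L=-\Lambda$ and $\kappa=\frac12$, removes $s^*$.

As $\eta$ was arbitrary, any weak limit $\mu$ of the $\mu^k$ is carried by $\Gamma$. It satisfies $\int\nabla f\cdot X\,d\mu=0$ for all $f\in C^1$, so it equals $\mu_\Gamma$. Thus for some $k$, all limit distributions are within $\epsilon/4$ of $\mu_\Gamma$. Tightness in Lemma 2(a) gives the assertion for all large $b$.

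(b) Let $K\subset\Pi^\circ$ be a disc centred at $\pi^*$. Let $Y(\pi)$ be $\pi-\pi^*$ rotated through a smoothly varying angle, equal to $0$ near $\pi^*$ and to $180^\circ$ off the interior of $K$. Apply Lemma 5 with $q=\pi^*$ and $H=I$.

A close enough approximation has $\mathcal E=\{\pi^*\}$ and satisfies $(\pi-\pi^*)\cdot Z\ge\frac12|\pi-\pi^*|^2$ near $\pi^*$. Some trader trades at $\pi^*$. These are properties of fixed-price demands, so they do not depend on $C$.

For any $C$, the function $L(s)=C(s)-\pi^*\cdot s$ has gradient $\pi-\pi^*$ and positive definite Hessian. Lemma 6 applies with $\kappa$ small. $\square$

## 6 Conclusion and future work

The link between stationary points and Walrasian equilibria holds for all concave expected utility traders. Whether observed prices share that link depends on the number of outcomes and on attitudes to risk.

Some questions remain. We have not shown whether Theorem 2(ii) extends to four outcomes, since its last step is planar. For costs other than log-partition functions, Theorem 1 does not exclude additional stationary points approaching the boundary when uniqueness fails. Finally, the utilities in Theorem 3 have kinks and vary across traders. It would be useful to know how much of that theorem survives with one smooth utility shared by everyone.

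## Footnotes

[^1]: Positive definiteness is also used in the proof of [9, Theorem 1]. We remove redundant contracts so that the LMSR has this property.
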